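\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A quantitative spectral theorem for dual and multi-dual quaternion Hermitian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how large the eigenvectors of a dual or multi-dual quaternion Hermitian matrix must be when a backward error $\delta\le1/2$ is allowed. Exact eigenvectors blow up as standard eigenvalues approach each other, and with two dual units they need not exist. Consider an $n\times n$ real, complex or quaternion Hermitian power series in $p$ variables whose nonconstant coefficients have norms summing to at most one. We prove that adding a suitable constant Hermitian matrix of norm at most $\delta$ makes it unitarily diagonalizable, by a bounded series that converges within radius $c_p\delta/(\log 2n)^{30p+10}$. Separating the eigenvalues guarantees only a radius of order $\delta/n$. For multi-dual matrices of order $k$ in $p$ units, with the same normalization, we obtain eigenvector matrices of size $\delta^{-k}$, up to powers of $\log(1/\delta)$ and constants depending on $p$ and $k$. This bound is independent of $n$ and of all gaps, and the exponent $k$ is optimal. These existence results rest on a new paving theorem. For ordinary dual quaternion matrices of bounded norm, we also show that the best worst-case residual of a floating-point eigenpair has order $\sqrt u$, where $u$ is the unit roundoff.
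\end{abstract}

\section{Introduction}
Dual quaternion Hermitian matrices describe the relative poses of rigid bodies, and their eigenpairs are used in formation control \cite{QWL} and pose graph optimization \cite{CQ}. Numbers with several infinitesimal units, or with units of higher order, carry further derivatives. They occur in automatic differentiation \cite{FA} and in kinematics \cite{CS}. We call them multi-dual numbers.

Qi and Luo \cite{QL} proved that every dual quaternion Hermitian matrix is unitarily diagonalizable. The power method of Cui and Qi \cite{CQ} finds a strict dominant eigenpair. Chen and Zhang treated eigenvalues with equal standard parts, first by a Jacobi method \cite{CZJ} and then by the direct algorithm EDDCAM-EA \cite{CZ}, which is our starting point. It groups the equal eigenvalues of the standard part and divides by the differences $\lambda_j-\lambda_i$ of the unequal ones. Hence it must decide which eigenvalues coincide (see also \cite[Section 6.4]{Gu}), and its eigenvectors can be arbitrarily large. With two units the exact theory fails. The matrix
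\[
\begin{bmatrix}\varepsilon_1&\varepsilon_2\\ \varepsilon_2&-\varepsilon_1\end{bmatrix}
\]
has no unitary diagonalization, because its standard part is zero and its two coefficients do not commute.

Both difficulties are familiar in analytic perturbation theory. By Rellich's theorem \cite{Re,Ka}, a Hermitian power series in one variable has analytic eigenvectors, but the standard estimate of their radius of convergence is proportional to an eigenvalue gap \cite[Chapter II, \S3]{Ka}. In several variables one needs in general to blow up the parameter space \cite{KP}.

For nonnormal matrices, Davies \cite{Da} proposed to diagonalize a nearby matrix with well conditioned eigenvectors. Banks et al.\ \cite{BKMS} proved his conjecture on this trade-off, with a factor polynomial in the dimension $n$. The corresponding remedy here is to separate the standard eigenvalues by a perturbation of norm $\delta$. It gives gaps and a radius of order $\delta/n$, and bounds of order $(n/\delta)^k$ for the coefficients of degree $k$. An estimate based on the smallest gap cannot avoid the factor $n$, since $n$ numbers in a bounded interval always have a gap $O(1/n)$.

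Our aim is to remove this factor, or to replace it by a power of $\log n$. We normalize the nonconstant coefficients to have norms summing to at most one. The contributions are the following.
\begin{itemize}
\item[(i)] Any $r$ Hermitian contractions have a common orthogonal decomposition into $O(r^6\log(1/\eta))$ blocks, on each of which they are within $\eta\le1/2$ of scalars (Theorem \ref{pave}).
\item[(ii)] After a suitable constant perturbation of norm at most $\delta\le1$, a Hermitian power series in $p$ variables has a bounded analytic eigen-decomposition within radius $c_p\delta/(\log 2n)^{30p+10}$ (Theorem \ref{main}). To our knowledge, this is new even for real symmetric pencils $A+tB$.
\item[(iii)] For fixed $p$ and $k$, a multi-dual Hermitian matrix of order $k$ in $p$ units has an eigen-decomposition with backward error $\delta$ and size $\delta^{-k}$ up to powers of $\log(1/\delta)$, uniformly in $n$ (Theorem \ref{multi}). For $k=1$ no logarithm is needed (Theorem \ref{first}). The exponent $k$ is optimal (Theorem \ref{sharp}).
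\item[(iv)] For the residual $e_\lambda$ used in \cite{CZ}, the best worst-case accuracy of a floating-point eigenpair of a dual quaternion Hermitian matrix of bounded norm is half the working digits (Theorem \ref{float}).
\end{itemize}
Except for ordinary dual numbers, our upper bounds are existence results. We do not claim an efficient algorithm, and the constants are not optimized.

Section \ref{s2} fixes notation and proves two elementary lemmas. Section \ref{s3} contains the paving theorem, and Section \ref{s4} uses it to diagonalize power series. Section \ref{s5} treats multi-dual matrices and floating-point accuracy. Section \ref{s6} lists what remains open.

\section{Preliminary}\label{s2}

\subsection{Power series and multi-dual matrices}
Let $\F$ be the real numbers, the complex numbers or the quaternions. Subspaces of $\F^n$ are right $\F$-subspaces, and $\|\cdot\|$ is the Euclidean or spectral norm. A Hermitian matrix over $\F$ is unitarily similar to a real diagonal matrix. Passing from a quaternion matrix to its complex adjoint matrix preserves real linear combinations, products, adjoints and the norm \cite{Zh}.

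For commuting real variables $t=(t_1,\dots,t_p)$ and $X_\alpha\in\F^{n\times n}$, write
\[
X=\sum_{\alpha\in\mathbb N^p}X_\alpha t^\alpha,\qquad X^*=\sum_\alpha X_\alpha^*t^\alpha,\qquad \|X\|_\rho=\sum_\alpha\|X_\alpha\|\rho^{|\alpha|}.
\]
The series with $\|X\|_\rho<\infty$ form a real Banach algebra, and they converge for $\max_i|t_i|\le\rho$. We call $X$ \emph{Hermitian} if $X^*=X$ and \emph{unitary} if $X^*X=XX^*=I$.

A \emph{multi-dual matrix of order $k$ in $p$ units} is obtained by writing $\varepsilon_i$ for $t_i$ and setting all monomials of degree greater than $k$ to zero. We mark such matrices by a hat, use the same norms, and call $X_0$ the \emph{standard part}. Dual matrices are the case $p=k=1$. Hyper-dual matrices arise from $p=k=2$ by also setting $\varepsilon_1^2=\varepsilon_2^2=0$. These truncations preserve products and adjoints and do not increase norms, so our upper bounds pass through them.

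\subsection{Block decompositions and commutators}
A \emph{decomposition} $\cP$ is a family of orthogonal subspaces, called \emph{blocks}, with sum $\F^n$. If $P_i$ are their projections, its \emph{pinching} is $\Phi X=\sum_iP_iXP_i$. This map does not increase norms, and it commutes with left and right multiplication by block diagonal series. If $\cP'$ refines $\cP$, then $\Phi\Phi'=\Phi'\Phi=\Phi'$.

A series is \emph{$\cP$-scalar} if each coefficient is a real combination of the $P_i$. Put $\ad X(Y)=[X,Y]=XY-YX$ and
\[
\cN_\rho(\cP)=\{X:\ \|X\|_\rho<\infty,\ X_0=0,\ \Phi X=0\}.
\]

The first lemma is an instance of the Fourier method of Bhatia, Davis and McIntosh \cite{BDM}.

\begin{lemma}\label{saw}
Let $g>0$, let $D$ be Hermitian with eigenvalues in $g\mathbb Z$, and let $P_j$ be its spectral projection for $jg$. For every matrix $Y$, the matrix $K=\sum_{j\ne l}P_jYP_l/((j-l)g)$ satisfies
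\[
[D,K]=Y-\sum_jP_jYP_j,\qquad \|K\|\le\frac{\pi}{2g}\|Y\|.
\]
\end{lemma}
\begin{proof}
The identity is immediate. For the bound we may pass to complex matrices. Then
\[
K=\frac{\mathbf i}{2\pi g}\int_0^{2\pi}(x-\pi)\,e^{\mathbf ixD/g}\,Y\,e^{-\mathbf ixD/g}\,dx,
\]
and $\int_0^{2\pi}|x-\pi|\,dx=\pi^2$.
\end{proof}

The second lemma is the usual Newton step for removing off-diagonal terms.

\begin{lemma}\label{newton}
If $[\Lambda,K]=-Z$ and $\|K\|_\rho\le1/2$, then
\[
\|e^{-K}(\Lambda+Y)e^K-(\Lambda+Y-Z)\|_\rho\le4\|K\|_\rho(\|Y\|_\rho+\|Z\|_\rho).
\]
\end{lemma}
\begin{proof}
The difference equals $\sum_{j\ge1}(-\ad K)^j\big(Y/j!-Z/(j+1)!\big)$. Use $\|\ad K\|\le2\|K\|_\rho$ and $e^{2x}-1\le4x$ for $0\le x\le1/2$.
\end{proof}

\section{Paving by Nearly Scalar Blocks}\label{s3}
In this section, we split the space into few blocks on which several given matrices are nearly scalar. Paving by coordinate subspaces \cite{MSS,RS} reaches accuracy $\eta$ with $O(r/\eta^2)$ blocks for $r$ Hermitian contractions with zero diagonal. We need far fewer than $1/\eta$ blocks. In exchange, we allow arbitrary subspaces and let the scalars depend on the block.

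Fix Hermitian matrices $H_1,\dots,H_r$ with $r\ge1$, and put $q=(r+1)^2$. The \emph{value} of a unit vector $v$ is $h(v)=(v^*H_av)_{a=1}^r\in\R^r$. Vectors $v,w$ are \emph{uncoupled} if $v^*w=0$ and $v^*H_aw=0$ for all $a$. Two subspaces are uncoupled if every vector of one is uncoupled from every vector of the other. A subspace $V$ is \emph{flat with value $c\in\R^r$} if each compression $H_a|_V$ equals $c_aI$. Lines are flat, and orthogonal subspaces of a flat subspace are uncoupled. Being flat or uncoupled is unaffected by an invertible real affine change of the tuple $(H_a)$.

If $v_i$ are pairwise uncoupled unit vectors and $\omega$ is a probability vector, then
\begin{equation}\label{convex}
h\Big(\sum_i\sqrt{\omega_i}\,v_i\Big)=\sum_i\omega_ih(v_i).
\end{equation}
Vectors formed in this way from disjoint sets of indices are again uncoupled. We also use Tverberg's theorem \cite{Tv}: any $N\ge1$ points of $\R^r$ can be divided into $\lceil N/(r+1)\rceil$ groups whose convex hulls have a common point.

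The following argument is due to Knill, Laflamme and Viola \cite{KLV}.

\begin{lemma}\label{klv}
For every $j\ge1$, a subspace of dimension $N$ is an orthogonal sum of at most $j$ flat subspaces and a remainder of dimension at most $Ne^{-j/q}$.
\end{lemma}
\begin{proof}
Being uncoupled from one vector imposes at most $r+1$ linear conditions. So the subspace contains at least $N/(r+1)$ pairwise uncoupled unit vectors. Tverberg's theorem and \eqref{convex} give at least $N/q$ pairwise uncoupled unit vectors with the same value. Their span is flat. Repeat in its orthogonal complement.
\end{proof}

Repeating this until nothing remains would make the number of blocks depend on $N$. The next lemma absorbs a small remainder at once. Its use of partial sums comes from the theory of self-commutators; see \cite{Fo}. Below, $e_1,\dots,e_r$ is the standard basis of $\R^r$.

\begin{lemma}\label{absorb}
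Let $L\ge1$ be an integer and $c\in\R^r$. Let $W_a^\pm$, $1\le a\le r$, be pairwise uncoupled flat subspaces with values $c\pm(2/L)e_a$. Let $Z$ be orthogonal to all of them, with $\|H_a|_Z\|\le1$ and $\dim W_a^\pm\ge5rL\dim Z$ for all $a$. Then the sum of $Z$ and all $W_a^\pm$ is an orthogonal sum of at most $8rL$ flat subspaces.
\end{lemma}
\begin{proof}
We may assume $d=\dim Z\ge1$. We first record a mixing rule. Let $M$ be a power of two, and let $J_1,\dots,J_M:\F^d\to\F^n$ be isometries with pairwise uncoupled ranges. Suppose that $\sum_iJ_i^*H_aJ_i$ is scalar for every $a$. If $(\sigma_{ji})$ is a real Hadamard matrix, then the ranges of $M^{-1/2}\sum_i\sigma_{ji}J_i$ are $M$ orthogonal flat subspaces. Their sum is the sum of the original ranges.

Identify $Z$ with $\F^d$, and let $X_a$ be $H_a|_Z$ minus its mean eigenvalue. The eigenvalues of $X_a$ lie in $[-2,2]$ and sum to zero. Order them so that each has sign opposite to the preceding partial sum whenever that sum is nonzero. All partial sums then lie in $[-2,2]$. Let $Y_a$ be the diagonal matrix of these sums. Subtracting its cyclic shift recovers the eigenvalues, so there are unitary matrices $G_a,G_a'$ with
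\begin{equation}\label{shift}
X_a=G_a^*Y_aG_a-G_a'^*Y_aG_a'.
\end{equation}

In each $W_a^\pm$, the vectors uncoupled from $Z$ form a subspace of codimension at most $rd$. Choose $2L$ orthogonal subspaces of dimension $d$ there, and pair those from $W_a^+$ with those from $W_a^-$. For corresponding basis vectors $w^+,w^-$ of a pair, the vectors
\[
w^+\cos\phi+w^-\sin\phi,\qquad -w^+\sin\phi+w^-\cos\phi
\]
have values $c\pm(2/L)\cos(2\phi)e_a$. Thus the span of each pair splits into a \emph{plus half} and a \emph{minus half}. On these, $H_a$ compresses to $c_aI\pm Y_a/L$, and $H_b$ compresses to $c_bI$ for $b\ne a$. Halves from different pairs are uncoupled.

Collect $Z$ and, for each $a$, the minus halves of the first $L$ pairs and the plus halves of the last $L$ pairs. Change their bases by $G_a$ and $G_a'$, respectively. By \eqref{shift}, the compressions of each $H_a$ to these $2rL+1$ subspaces have a scalar sum. Add unused $d$-dimensional subspaces of $W_1^+$, uncoupled from $Z$, until the number of subspaces is a power of two $M\le4rL$. There is room because $r+2L+2rL\le5rL$. The mixing rule gives $M$ flat subspaces.

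For each $a$, match the remaining plus halves with the remaining minus halves and apply the rule with $M=2$. This gives $2rL$ flat subspaces in all. The unused parts of the $W_a^\pm$ give at most $2r$ more.
\end{proof}

To find the subspaces $W_a^\pm$ we use simplices of maximal volume, as in the construction of barycentric spanners \cite{AK}.

\begin{theorem}\label{pave}
There is an absolute constant $C_0$ with the following property. Let $H_1,\dots,H_r\in\F^{n\times n}$ be Hermitian with $\|H_a\|\le1$, and let $0<\eta\le1/2$. Then there are a decomposition $\cP$ with at most $C_0r^6\log_2(1/\eta)$ blocks and $\cP$-scalar matrices $\Sigma_a$ such that $\|\Phi H_a-\Sigma_a\|\le\eta$ for all $a$.
\end{theorem}
\begin{proof}
A \emph{simplex in a subspace $V$} consists of pairwise uncoupled unit vectors $v_0,\dots,v_r\in V$ and vertices $z_0,\dots,z_r\in\R^r$ with $\|z_i-h(v_i)\|_\infty\le\eta$. Its \emph{size} is $|\det(z_1-z_0,\dots,z_r-z_0)|$. If $\dim V\ge q$, simplices exist, and by compactness one has maximal size.

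The maximal size is at most $(3\sqrt r)^r$ by Hadamard's inequality. It is at least $\eta^r$. Indeed, take $z_0=h(v_0)$ and $z_i=h(v_i)+\sigma_i\eta e_i$ with signs $\sigma_i$. The average over the signs of $\sigma_1\cdots\sigma_r$ times the determinant is $\eta^r$.

Start with $V_0=\F^n$. While $\dim V_i\ge q$, choose a simplex $\Delta_i$ of maximal size in $V_i$. Then choose $V_{i+1}\subset V_i$ of codimension exactly $q$, uncoupled from the vectors of $\Delta_i$. These vectors lie in the layer $V_i\ominus V_{i+1}$. Split the last subspace, of dimension less than $q$, into lines.

The sizes of the $\Delta_i$ do not increase. Divide the indices into successive maximal runs in which each size is at least half the first one. There are at most $1+r\log_2(3\sqrt r/\eta)$ runs. It suffices to split the layers of one run into $O(r^4)$ suitable blocks.

Let the run be $i,\dots,i+N$. Split its first layer into $q$ lines. If $N\ge1$, let $V\subset V_{i+1}$ be the sum of the other layers, so that $\dim V=qN$. Put
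\[
\widetilde H_a=H_a+\sum_{(v,z)}(z-h(v))_a\,vv^*,
\]
where $(v,z)$ runs over the vectors of $\Delta_{i+1},\dots,\Delta_{i+N}$ and their vertices. Then $\|\widetilde H_a-H_a\|\le\eta$. For the new tuple these vectors are still uncoupled, and their values $\widetilde h(v)$ are exactly the vertices. We shall split $V$ into subspaces that are flat for $(\widetilde H_a)$.

For a unit vector $w\in V$, replacing any vector and vertex of $\Delta_i$ by $w$ and $\widetilde h(w)$ gives a simplex in $V_i$ for the original tuple. By maximality and Cramer's rule, the barycentric coordinates of $\widetilde h(w)$ with respect to $\Delta_i$ have modulus at most one. Similarly, for $i<j\le i+N$, a vertex of $\Delta_i$ can replace any vertex of $\Delta_j$. Its barycentric coordinates with respect to $\Delta_j$ therefore have modulus at most two.

Change affine coordinates so that the vertices of $\Delta_i$ are $0,e_1,\dots,e_r$, and transform $(\widetilde H_a)$ accordingly. The first observation gives $\|\widetilde H_a|_V\|\le1$. By the second, translation by $e_a$ changes each barycentric coordinate for $\Delta_j$ by at most four. Put $L=8(r+1)$. If $c^{(j)}$ is the centroid of $\Delta_j$, then all points $c^{(j)}\pm(2/L)e_a$ lie in the convex hull of $\Delta_j$.

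Apply Tverberg's theorem to the $N$ centroids, and let $c$ be the common point. By \eqref{convex}, each group supplies a unit vector with any one of the values $c\pm(2/L)e_a$ that we choose. We obtain pairwise uncoupled flat subspaces $W_a^\pm\subset V$ with these values, each of dimension
\[
\nu=\lfloor N/(2r(r+1))\rfloor.
\]
If $\nu=0$, then $\dim V<2q^2$, and we split $V$ into lines. Otherwise $\nu\ge\dim V/(4q^2)$. Apply Lemma \ref{klv} to the orthogonal complement of the $W_a^\pm$ in $V$, with $j=\lceil q\ln(20rLq^2)\rceil$. The remainder has dimension at most $\nu/(5rL)$, so Lemma \ref{absorb} absorbs it. In both cases we have used $O(r^4)$ blocks.
\end{proof}

\section{Paving based Eigen-decomposition of Hermitian Power Series}\label{s4}
In this section, we build a perturbation whose eigenvalues form nested clusters. Their gaps shrink geometrically, and Theorem \ref{pave} makes the couplings across these gaps shrink as fast. Johnson, Ozawa and Schechtman \cite{JOS} used repeated paving to solve a linear commutator equation. Our equation is nonlinear, and each new perturbation disturbs the earlier steps. The key estimate, \eqref{back} below, shows that this disturbance is of second order inside the clusters.

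Fix a Hermitian series $Q$ in $p$ variables with $\|Q-Q_0\|_1\le1$, a number $0<\delta\le1$ and an integer $S\ge1$. Put
\[
\theta=b_pS^{-6p-2},\qquad \ell=\lceil S\log_2(2/\theta)\rceil,\qquad m=2\lceil C_0(\ell+1)^{6p}\log_2(2/\theta)\rceil.
\]
Since $Sm=O_p\big((S\log(2/\theta))^{6p+1}\big)$, we can fix $b_p\in(0,1)$, depending only on $p$, so that
\begin{equation}\label{small}
m\theta\le\frac1{1000S}\qquad\text{for all }S\ge1.
\end{equation}
For $0\le s\le S$, let $g_s=\theta^s\delta$ and $\rho_s=2^{-s/S}\theta^5\delta$. A \emph{state at level $s$} consists of a decomposition $\cP$, a constant Hermitian matrix $E$, and series $U,\Lambda,R$ with the following properties.
\begin{itemize}
\item[(A)] $U^*(Q+E)U=\Lambda+R$, where $\Lambda$ is $\cP$-scalar, $R_0=0$ and $\|R\|_{\rho_s}\le\theta^5g_s$.
\item[(B)] $U=e^{K^{(1)}}\cdots e^{K^{(s)}}$, where each $K^{(j)}\in\cN_{\rho_s}(\cP)$ is skew-Hermitian and $\|K^{(j)}\|_{\rho_s}\le\theta^3/S$.
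\item[(C)] For $0<\rho\le\rho_s$, the map $\ad\Lambda$ has an inverse on $\cN_\rho(\cP)$ of norm at most $4/g_s$.
\item[(D)] Every block has dimension at most $\lceil n/2^s\rceil$.
\end{itemize}
In particular, $U$ is unitary and $R$ is Hermitian. The following lemma advances by one level.

\begin{lemma}\label{step}
From a state at level $s<S$ one obtains a state $(\cP',E',U',\Lambda',R')$ at level $s+1$ with $E'=E+D$ and $\Lambda'=\Lambda+D+C$. Here $D$ is constant, $\|D\|\le m\theta g_s$, and $\|C\|_{\rho_{s+1}}\le2\theta^5g_s$.
\end{lemma}
\begin{proof}
Write $g=g_s$. Unless stated otherwise, norms of series are taken at radius $\rho_{s+1}$.

\emph{Step 1: refining the blocks.} In each block of $\cP$, apply Theorem \ref{pave} with $\eta=\theta/2$ to the compressions of $R_\alpha/\|R_\alpha\|$, for the nonzero $R_\alpha$ with $|\alpha|\le\ell$. There are at most $(\ell+1)^p$ of them. Split each resulting block into two nearly equal parts, discarding zero subspaces. This gives a refinement $\cP'$ satisfying (D), with at most $m$ new blocks in each old one.

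We also get a $\cP'$-scalar polynomial $C$ of degree at most $\ell$, without constant term, such that $\|\Phi'R_\alpha-C_\alpha\|\le\frac\theta2\|R_\alpha\|$ for $|\alpha|\le\ell$. For $|\alpha|>\ell$ we have $(\rho_{s+1}/\rho_s)^{|\alpha|}\le\theta/2$. Hence
\begin{equation}\label{paved}
\|\Phi'R-C\|\le\tfrac12\theta^6g,\qquad \|C\|\le2\theta^5g.
\end{equation}
Number the new blocks inside each old block, and let $D$ act as $j\theta g$ on the $j$th one. This defines $E'$ and $\Lambda'$.

\emph{Step 2: the commutator equation.} For $\rho\le\rho_{s+1}$ we have
\[
\cN_\rho(\cP')=\cN_\rho(\cP)\oplus\mathcal M,\qquad \mathcal M=\{X\in\cN_\rho(\cP'):\Phi X=X\}.
\]
Both summands are invariant under commutators with $\cP'$-scalar series. On the first, $\|\ad(D+C)\|\le g/100$ by \eqref{small}. So (C) and a Neumann series give $\|(\ad\Lambda')^{-1}\|\le5/g$ there.

On $\mathcal M$ we have $\ad\Lambda=0$. An element of $\mathcal M$ connects only different new blocks in the same old block, where $D$ has different values. By Lemma \ref{saw}, $\ad D$ has an inverse on $\mathcal M$ of norm at most $\pi/(2\theta g)$. Since $\|\ad C\|\le4\theta^5g$, we get $\|(\ad\Lambda')^{-1}\|\le2/(\theta g)$ on $\mathcal M$. The projections onto the two summands are $I-\Phi$ and $\Phi$. Thus the full inverse has norm at most $10/g+2/(\theta g)\le4/(\theta g)$, which is (C) at level $s+1$.

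\emph{Step 3: the effect of $D$ in the rotated basis.} Put $X=U-I$ and $\kappa=\theta^3$. Expanding the product in (B) gives
\[
\|X\|\le e^\kappa-1\le2\kappa,\qquad \Big\|X-\sum_jK^{(j)}\Big\|\le e^\kappa-1-\kappa\le\kappa^2.
\]
Since $\Phi K^{(j)}=0$, it follows that $\|\Phi X\|\le\kappa^2$. Let
\[
B=U^*DU-D=X^*D+DX+X^*DX.
\]
As $D$ is block diagonal for $\cP$, we have $\Phi B=(\Phi X)^*D+D(\Phi X)+\Phi(X^*DX)$. Therefore
\begin{equation}\label{back}
\|B\|\le5\kappa\|D\|\le5m\theta^4g,\qquad \|\Phi B\|\le6\kappa^2\|D\|\le0.01\,\theta^6g.
\end{equation}

\emph{Step 4: the rotation.} We have $U^*(Q+E')U=\Lambda'+Y$, where $Y=R-C+B$ is Hermitian and $Y_0=0$. By \eqref{paved} and \eqref{back},
\[
\|Y\|\le6m\theta^4g,\qquad \|\Phi Y\|\le4\theta^5g,\qquad \|\Phi'Y\|\le0.51\,\theta^6g.
\]
Let $K\in\cN_{\rho_{s+1}}(\cP')$ solve $[\Lambda',K]=-(Y-\Phi'Y)$. Since $-K^*$ solves the same equation, $K$ is skew-Hermitian. Applying Step 2 separately to $Y-\Phi Y$ and to $\Phi Y-\Phi'Y$ gives
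\[
\|K\|\le\frac5g\cdot12m\theta^4g+\frac2{\theta g}\cdot8\theta^5g\le76m\theta^4\le\theta^3/S.
\]
Hence $U'=Ue^K$ satisfies (B). The remainder $R'=e^{-K}(\Lambda'+Y)e^K-\Lambda'$ has no constant term. By Lemma \ref{newton},
\[
\|R'\|\le\|\Phi'Y\|+12\|K\|\|Y\|\le(0.51+72m\theta)\theta^6g\le\theta^5g_{s+1}.
\]
This proves (A).
\end{proof}

We can now prove the main theorem. Put $a_p=30p+10$ and $c_p=b_p^5/2$.

\begin{theorem}\label{main}
Let $Q$ be a Hermitian series in $p$ variables with coefficients in $\F^{n\times n}$ and $\|Q-Q_0\|_1\le1$. Let $0<\delta\le1$, let $S\ge1$ be an integer, and put $\rho=c_p\delta S^{-a_p}$. There are a constant Hermitian matrix $E$, a unitary series $U$ and a real diagonal series $\Lambda$ such that
\[
\|E\|\le\delta,\qquad \|U-U_0\|_\rho\le1,\qquad \|\Lambda-\Lambda_0\|_\rho\le\delta,
\]
and
\[
\|Q+E-U\Lambda U^*\|_\rho\le2^{-S}\delta.
\]
If $2^S\ge n$, they can be chosen so that $Q+E=U\Lambda U^*$ exactly.
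\end{theorem}
\begin{proof}
Round the eigenvalues of $Q_0$ to the nearest points of $\delta\mathbb Z$, keeping its eigenvectors. Call the result $\Lambda$, and let $\cP$ consist of its eigenspaces. Take $E=\Lambda-Q_0$, $U=I$ and $R=Q-Q_0$. Since $\rho_0\le1$, we have $\|R\|_{\rho_0}\le\rho_0=\theta^5g_0$. Lemma \ref{saw} gives (C), so this is a state at level zero.

Apply Lemma \ref{step} $S$ times, and note that $\rho_S=\rho$. The final state satisfies
\[
\|E\|\le\delta/2+2m\theta\delta\le\delta,\qquad \|U-I\|_\rho\le2\theta^3,\qquad \|\Lambda-\Lambda_0\|_\rho\le4\theta^5\delta.
\]
Moreover, $\|URU^*\|_\rho\le4\theta^{S+5}\delta\le2^{-S}\delta$. Let $V$ be a constant unitary matrix whose columns form bases of the blocks. Replacing $U$ by $UV$ and $\Lambda$ by $V^*\Lambda V$ proves the first assertion.

Suppose that $2^S\ge n$. All blocks of the final state are then lines, so the pinching of any Hermitian series is $\cP$-scalar. Before changing basis, repeat the following operation with $E$, $\cP$ and $\rho$ fixed. Replace $\Lambda$ by $\Lambda+\Phi R$, solve $[\Lambda,K]=-(R-\Phi R)$ in $\cN_\rho(\cP)$, and replace $U$ by $Ue^K$.

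We claim that $\|R\|_\rho\le2^{-j}\theta^5g_S$ after $j$ repetitions. As long as this holds, $\Lambda$ has moved by at most $2\theta^5g_S$, so $\|(\ad\Lambda)^{-1}\|\le5/g_S$. Thus $\|K\|_\rho\le10\cdot2^{-j}\theta^5$. By Lemma \ref{newton}, the next remainder has norm at most $16\|K\|_\rho\|R\|_\rho\le\|R\|_\rho/2$, which proves the claim. The new generators are skew-Hermitian and their norms sum to at most $20\theta^5$. Hence $U$ and $\Lambda$ converge in $\|\cdot\|_\rho$. Their limits satisfy the stated bounds with $R=0$.
\end{proof}

\section{Application to Multi-Dual Quaternion Hermitian Matrices}\label{s5}
In this section, an \emph{eigen-decomposition} is a product $\hat U\hat\Lambda\hat U^*$ in which $\hat U$ is unitary and $\hat\Lambda$ is diagonal with real coefficients.

\subsection{Bounds independent of the dimension}
Truncating the series in Theorem \ref{main} gives the following result.

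\begin{theorem}\label{multi}
Let $\hat Q$ be an $n\times n$ multi-dual Hermitian matrix over $\F$, of order $k$ in $p$ units, with $\|\hat Q-Q_0\|_1\le1$. Let $0<\delta\le1/2$.
\begin{itemize}
\item[\rm(i)] There is an eigen-decomposition with $\|\hat Q-\hat U\hat\Lambda\hat U^*\|_1\le\delta$ and
\[
\|U_\alpha\|\le\big(C\delta^{-1}\log_2^{a_p}(1/\delta)\big)^{|\alpha|}\qquad(|\alpha|\le k),
\]
where $C$ depends only on $p$ and $k$.
\item[\rm(ii)] If $\log_2(1/\delta)$ is replaced by $\log_2(2n)$, the error can be confined to the standard part, and $C$ depends only on $p$.
\end{itemize}
\end{theorem}
\begin{proof}
Regard $\hat Q$ as a polynomial, apply Theorem \ref{main} with $\delta/2$ in place of $\delta$, and truncate. Then $\|U_\alpha\|\le\rho^{-|\alpha|}$ with $\rho=c_p\delta S^{-a_p}/2$. The error in $\|\cdot\|_1$ is at most $\frac\delta2(1+2^{-S}\rho^{-k})$. For (i), take $S=\lceil C'\log_2(1/\delta)\rceil$, with $C'=C'(p,k)$ so large that $2^{-S}\le\rho^k$. For (ii), take $S=\lceil\log_2(2n)\rceil$ and use the exact decomposition.
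\end{proof}

At first order the quadratic terms vanish, and the logarithms can be removed.

\begin{theorem}\label{first}
For every $p$ there is a constant $\gamma_p$ with the following property. If $\hat Q=A+\sum_{a=1}^pB_a\varepsilon_a$ is Hermitian of order one and $\delta>0$, then there is a constant Hermitian $E$ with $\|E\|\le\delta$ such that $\hat Q+E$ has an eigen-decomposition with
\[
\hat U=U_0+\sum_aU_a\varepsilon_a,\qquad \|U_a\|\le\gamma_p\|B_a\|/\delta.
\]
One may take $\gamma_1=\pi/4$.
\end{theorem}
\begin{proof}
For $p=1$, round the eigenvalues of $A$ to $2\delta\mathbb Z$. Lemma \ref{saw} gives a skew-Hermitian $K$ of norm at most $\pi\|B_1\|/(4\delta)$ such that conjugation by $I+K\varepsilon$ makes the dual part block diagonal. Diagonalize it within each eigenspace. This is the decomposition of \cite{CZ}, applied to the rounded matrix.

For general $p$, choose $\theta\in(0,1)$ so that $m=2\lceil C_0p^6\log_2(2/\theta)\rceil$ satisfies $m\theta\le1/16$. Put $g_s=\theta^s\delta$. Let $D_0$ be $A$ with its eigenvalues rounded to $\delta\mathbb Z$, and let $\cP_0$ consist of its eigenspaces. We construct refinements $\cP_s$, with pinchings $\Phi_s$, such that $\Phi_sB_a$ is within $(\theta/2)^s\|B_a\|$ of a $\cP_s$-scalar matrix. To pass to the next level, apply Theorem \ref{pave} with $\eta=\theta/2$ to the $p$ normalized errors in each block, and halve the resulting blocks. Stop at a level $S$ where all blocks are lines.

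For $s\ge1$, let $D_s$ act as $jg_s$ on the $j$th block of $\cP_s$ inside each block of $\cP_{s-1}$. Then $\|\sum_{j>s}D_j\|\le g_s/8$ for all $s\ge0$. In particular, $\Lambda=\sum_sD_s$ is within $\delta$ of $A$.

Let $\Phi_{-1}$ be the identity. On the range of $\Phi_{s-1}-\Phi_s$ we have $\ad\Lambda=\ad D_s+\ad\sum_{j>s}D_j$. By Lemma \ref{saw} and a Neumann series, its inverse there has norm at most $3/g_s$. The component of $B_a$ in this range has norm at most $2(\theta/2)^{s-1}\|B_a\|$ for $s\ge1$, and at most $2\|B_a\|$ for $s=0$. Summing over $s$, we find a skew-Hermitian $K_a$ with
\[
[\Lambda,K_a]=-(B_a-\Phi_SB_a),\qquad \|K_a\|\le(6+12/\theta)\|B_a\|/\delta.
\]
With $E=\Lambda-A$, conjugation by $I+\sum_aK_a\varepsilon_a$ takes $\hat Q+E$ to $\Lambda+\sum_a(\Phi_SB_a)\varepsilon_a$. This is diagonal in a basis adapted to $\cP_S$.
\end{proof}

\subsection{Optimality of the exponent}
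The next theorem shows that the power of $\delta$ in Theorems \ref{multi} and \ref{first} cannot be improved. Its case $k=1$ also shows that the exact conclusion of Theorem \ref{main} can fail for radii larger than a constant times $\delta$.

\begin{theorem}\label{sharp}
For every $k\ge1$ there is $\tau>0$ with the following property. For $0<\delta\le\tau$ there are real symmetric $(k+1)\times(k+1)$ contractions $A,B$ such that, in every eigen-decomposition of order $k$ over $\F$ with $\|A+B\varepsilon_1-\hat U\hat\Lambda\hat U^*\|_1\le\delta$, the coefficient of $\varepsilon_1^k$ in $\hat U$ has norm at least $2^{-k-2}(\tau/\delta)^k$.
\end{theorem}
\begin{proof}
Set all other units to zero, and number the coordinates from $0$ to $k$. Let $g=\delta/\tau\le1$, $D=\diag(0,1,\dots,1)$ and $A=gD$. Let $B$ have entries $1/2$ next to the diagonal and zeros elsewhere. Substituting $\varepsilon_1=gs$ gives
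\[
G(s):=g^{-1}(\hat U\hat\Lambda\hat U^*)(gs)=D+sB+F(s),\qquad \|F\|_1\le\tau.
\]
Some column $x(s)$ of $\hat U(gs)$ belongs to an eigenvalue $\lambda(s)$ of $G$ with $|\lambda_0|\le\tau$. For small $\tau$, its zeroth coordinate $f(s)$ has $|f_0|\ge1/2$. Then $w=xf^{-1}$ satisfies $Gw=w\lambda$, $w_0=e_0+O(\tau)$, and $w_j\perp e_0$ for $j\ge1$. The equation of degree $j$ is
\[
(G_0-\lambda_0I)w_j-\lambda_jw_0=-\sum_{i=1}^jG_iw_{j-i}+\sum_{i=1}^{j-1}\lambda_iw_{j-i}.
\]
As a map on $\R\times e_0^\perp$, the left side is within $O(\tau)$ of the isometry $(\lambda_j,w_j)\mapsto w_j-\lambda_je_0$. By induction, $(\lambda_j,w_j)$ is within $O_k(\tau)$ of the real solution for $F=0$.

In that solution, $w_j$ is supported on the coordinates $0,\dots,j$, and its $j$th coordinate is $(-1/2)^j$. So, for small $\tau$, the distance from $w_k$ to the span of $w_0,\dots,w_{k-1}$ is at least $2^{-k-1}$. Since $x_k=\sum_{j=0}^kw_jf_{k-j}$, we get $\|x_k\|\ge2^{-k-2}$. Undoing the substitution multiplies this coefficient by $g^{-k}$.
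\end{proof}

\subsection{Attainable accuracy in floating-point arithmetic}
Large eigenvectors limit accuracy already for ordinary dual numbers. For $\hat Q=A+B\varepsilon$, a vector $x+y\varepsilon$ and a dual number $\lambda+\mu\varepsilon$, the residual used in \cite{CZ} is
\[
e_\lambda=\big(\|(A-\lambda I)x\|^2+\|(A-\lambda I)y+(B-\mu I)x\|^2\big)^{1/2}.
\]
Fix an integer $b\ge4$ and put $u=2^{-b}$. A \emph{float} is a number $j2^l$ with integers $j,l$ and $|j|<2^b$. A vector or matrix is \emph{floating} if all its real components are floats.

\begin{theorem}\label{float}
\begin{itemize}
\item[\rm(i)] Let $A,B$ be Hermitian over $\F$ with $\|A\|,\|B\|\le2$. For each eigenvalue of $A$ there are a float $\lambda$ within $2u$ of it, a float $\mu$ and floating vectors $x,y$ with $|\|x\|-1|\le u$ and $e_\lambda\le C\sqrt u$, where $C$ is absolute.
\item[\rm(ii)] There are floating real symmetric $4\times4$ matrices with $\|A\|,\|B\|\le2$ such that $e_\lambda\ge\sqrt u\,\|x\|/80$ for all real $\lambda,\mu$ and all floating $x,y\in\F^4$.
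\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $\lambda$ be the given eigenvalue and $P$ the spectral projection of $A$ for $[\lambda-\sqrt u,\lambda+\sqrt u]$. Take a unit eigenvector $x$ of the compression of $B$ to the range of $P$, with eigenvalue $\mu$. Solve $(\lambda I-A)y=(I-P)Bx$ in the range of $I-P$. Then $x^*y=0$, $\|y\|\le2/\sqrt u$ and $e_\lambda\le\sqrt u$. Rounding $x,y,\lambda,\mu$ changes the residual by $O(u(1+\|y\|))=O(\sqrt u)$.

(ii) Let $g$ be a power of two with $\sqrt u/8<g\le\sqrt u/4$, and put
\[
N=\begin{bmatrix}u/2&1\\1&-u/2\end{bmatrix},\qquad
A=N\otimes I+I\otimes\begin{bmatrix}0&g\\g&0\end{bmatrix},\qquad
B=I\otimes\begin{bmatrix}1&0\\0&-1\end{bmatrix}.
\]
The eigenvectors of $N$ are $(1,\zeta)$ and $(\zeta,-1)$, where $\zeta=\sqrt{1+u^2/4}-u/2$. Thus $u/4\le1-\zeta\le u/2$. Two floats $\xi,\xi'$ are either equal or at least $u\max(|\xi|,|\xi'|)$ apart. In both cases $|\zeta\xi-\xi'|\ge\frac u4\max(|\xi|,|\xi'|)$. Applying this to each real component shows that both spectral projections $\Pi$ of $N\otimes I$ satisfy
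\begin{equation}\label{leak}
\|\Pi y\|\ge u\|y\|/8.
\end{equation}

We may assume $x\ne0$. Since \eqref{leak} is homogeneous, we may scale $x$ and $y$ so that $\|x\|=1$. Suppose that $e=e_\lambda\le g/10$. Then $\lambda$ is within $e$ of an eigenvalue of $A$, with unit eigenvector $v$. The vector $v'=Bv$ is a unit eigenvector for an eigenvalue at distance $2g$ from that one. The other two eigenvalues are at distance at least one from $\lambda$. Their spectral projection $\Pi$ satisfies \eqref{leak} and commutes with $B$. The standard part of the residual gives
\[
|v^*x|\ge0.99,\qquad |v'^*x|\le0.06,\qquad \|\Pi x\|\le e.
\]
The component of the dual residual along $v$ now gives $|\mu|\le1+2e\|y\|$. Its component along $v'$ gives
\[
0.99\le e+(2g+e)\|y\|+0.06|\mu|,
\]
and hence $\|y\|\ge2/(5g)$. Applying $\Pi$ to the dual residual, we obtain
\[
u\|y\|/8\le\|\Pi y\|\le e+(1+|\mu|)e\le3e+2e^2\|y\|.
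\]
Since $2e^2\le u/40$, this yields $e\ge u/(75g)\ge16g/75$, a contradiction. Therefore $e>g/10>\sqrt u/80$.
\end{proof}

In double precision, $u=2^{-53}$. On the matrix in (ii), no algorithm can then return a floating-point eigenpair with $\|x\|\approx1$ and $e_\lambda\le10^{-10}$, whatever precision it uses internally.

\section{Conclusions}\label{s6}
Small or vanishing gaps do not prevent a controlled eigen-decomposition once a backward error is allowed. For normalized multi-dual Hermitian matrices of fixed order $k$ in a fixed number of units, the worst-case size of the eigenvectors is $\delta^{-k}$ up to logarithms, uniformly in the dimension. For power series in a fixed number of variables, one constant perturbation controls all orders at once, at a cost polylogarithmic in $n$.

Two questions remain open. We do not know whether the logarithms in Theorems \ref{main} and \ref{multi} are necessary beyond first order. We also lack an efficient algorithm for the general construction, because the proof of Theorem \ref{pave} uses Tverberg partitions and simplices of maximal size.

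\end{document}
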